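# The Minimum Number of Terms in a Chaotic Polynomial Flow: Four for Chaos, Five for Hyperchaos

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many terms a polynomial autonomous system of unrestricted degree needs in order to be chaotic or hyperchaotic. Chaos means the existence of a compactly supported ergodic measure of positive entropy. If such a measure has $k$ positive Lyapunov exponents, then the system has at least $k+3$ terms. For every $k\ge1$, this bound is attained by a dissipative system of the least possible dimension $k+2$. Thus four terms suffice for chaos in three dimensions, and five for hyperchaos in four. Our systems have a trapping region whose Poincaré map is arbitrarily close to a product of $k$ logistic maps. Their attracting sets contain hyperbolic sets with $k$ unstable directions. The proofs are analytic. The degrees are large and are not estimated, and Lebesgue-typical orbits are controlled only over a prescribed finite time.

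**Keywords:** *hyperchaos; algebraically simple flows; polynomial vector field; Lyapunov exponents; Poincaré map.*

**Mathematics Subject Classification (2020):** 34C28, 34A34, 37D45, 37C70.

## 1 Introduction

The simplicity of a chaotic oscillator is usually measured by the number of terms on the right-hand side of its equations. The systems of Lorenz [1] and Rössler [2] have seven. A computer search led Sprott [3, 4] to three-dimensional quadratic systems with five terms. Zhang and Heidel [5] showed that three-dimensional dissipative quadratic systems with four terms are not chaotic. As far as we know, five has remained the record in dimension three; see the survey [6] and the recent paper [7]. In dimension four, there is the conservative four-term Yang–Mills oscillator [8], which has at most one positive Lyapunov exponent.

Hyperchaos requires two positive exponents. The first example, due to Rössler [9], has nine terms. A computer-assisted proof of its hyperchaotic dynamics was given by Wilczak, Serrano and Barrio [10]. Seven-term examples were found numerically in [11, 12]. Recently, Kopp [13] looked for a memristive four-dimensional hyperchaotic system with as few terms as possible. He also arrived at seven, allowing absolute values and signs as factors, and described seven as the minimum for chaotic dynamics in four dimensions. We know of no hyperchaotic oscillator with fewer terms, and of no sharp bound valid for all degrees.

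In this paper, we find the minimum for polynomial systems and for any number $k$ of positive exponents, with chaos understood in the sense of positive entropy. The minimum is $k+3$, and it is attained in $\mathbb R^{k+2}$ by a dissipative system with a compact trapping region. In particular, the result of [5] does not extend to higher degrees: there are chaotic systems of the form

$$\dot x=-y^{P-1}z^{L},\qquad \dot y=x^{P-1}z^{L+1},\qquad \dot z=Ax^{i}y^{j}-By^2z^{l}.$$

One more equation with a single term gives hyperchaos, so the seven terms of [11–13] can be reduced to five.

Several ingredients have earlier sources. Counting monomials with no bound on the degree has been used in the study of planar limit cycles [14, 15]. Our lower bound rests on a scaling symmetry familiar from the theory of quasi-monomial systems [16]. A shift register with one folding nonlinearity is the mechanism of the Baier–Klein maps [17], and rescaling near a fold to obtain a quadratic map is standard [18]. The main task here is to realize the register, the fold and the dissipation together when every equation but one consists of a single monomial.

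The paper is organized as follows. Section 2 contains the definitions and the main results. The lower bound is proved in Section 3. In Section 4, we construct the systems and compute their Poincaré maps. Section 5 treats the Lyapunov exponents and the dimension, and Section 6 concludes the paper.

## 2 Preliminaries and Main Results

Consider a system

$$\dot x=F(x),\qquad x\in\mathbb R^n, \tag{1}$$

with polynomial components $F_1,\dots,F_n$ and local flow $\varphi_t$. Its *number of terms* is the sum over $i$ of the number of nonzero monomials in $F_i$. Constants count as monomials.

**Definition 2.1** Let $k\ge1$. System (1) is *$k$-chaotic* if it has an ergodic invariant probability measure with compact support, positive entropy, and at least $k$ positive Lyapunov exponents, counted with multiplicity. We say *chaotic* for $k=1$ and *hyperchaotic* for $k=2$.

We use Ruelle's inequality [19]: the entropy of a compactly supported ergodic measure is at most the sum of its positive exponents. Together with the variational principle [20], it shows that (1) is chaotic exactly when it has a compact invariant set of positive topological entropy.

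**Theorem 2.1** *A $k$-chaotic polynomial system has at least $k+2$ variables and at least $k+3$ terms.*

Definition 2.1 alone would be too weak for the converse, since an appended equation $\dot u=u$ adds a positive exponent at the price of making almost all orbits unbounded. We therefore prove that the bound is attained inside a trapping region, with stretching and folding in all $k$ directions. Put

$$B=[-1,1]^{k+1},\qquad R_0(Y_1,\dots,Y_k,\zeta)=(1-2Y_1^2,\dots,1-2Y_k^2,0).$$

**Theorem 2.2** *For every $k\ge1$ and $\kappa>0$, there is a polynomial system in $\mathbb R^{k+2}$ with exactly $k+3$ terms and the following properties.*

*(a) Its divergence is negative outside the coordinate hyperplanes.*

*(b) There is an embedded copy of $B$, transversal to the flow, on which the first return map $R$ is defined and smooth, with*

$$R(B)\subset\operatorname{int}B,\qquad \|R-R_0\|_{C^1(B)}<\kappa .$$

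Let $\mathcal U$ be the union of the orbit arcs from $b\in B$ to $R(b)$. This set is compact and forward invariant, and it contains no equilibria. The set $\mathcal A=\bigcap_{t\ge0}\varphi_t(\mathcal U)$ lies in the open subset $\bigcup_{t>0}\varphi_t(\operatorname{int}B)$ of $\mathcal U$. Hence $\mathcal A$ is an attracting set.

**Theorem 2.3** *Let $k\ge1$, $\vartheta\in(0,1)$ and $r_0\in\mathbb N$. If $\kappa$ is small enough, then the system of Theorem 2.2 has the following properties.*

*(a) The set $\mathcal A$ contains a hyperbolic set of positive topological entropy with $k$ unstable directions and one stable direction. In particular, the system is $k$-chaotic.*

*(b) The Hausdorff dimension of this hyperbolic set exceeds $k+1-\vartheta$.*

*(c) For each $1\le r\le r_0$, the matrix $DR^r$ has $k$ singular values greater than $(3/2)^r$ at all points of $B$ outside a set of relative volume at most $2k(3/4)^r$.*

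Part (c) concerns the finite-time exponents that are measured in simulations. Theorems 2.1–2.3 give the following result.

**Corollary 2.1** *With no restriction on the degree, the least number of terms of a $k$-chaotic polynomial system is $k+3$. The minimum is the same if the system is required to have dimension $k+2$, negative divergence almost everywhere, and a compact attracting set carrying the chaotic measure.*

We shall need a standard perturbation estimate. It follows by applying Gronwall's inequality to the equation and then to its variational equation.

**Lemma 2.1** *Let $Z(\theta,w)$ and $\widetilde Z(\theta,w)$ be smooth time-dependent vector fields, with $\theta$ in a compact interval $I$. Suppose that the solutions of $w'=Z$ starting in a compact set $K$ remain, together with their $d$-neighbourhoods, in a compact set $K'$. Suppose also that $\int_I\|Z\|_{C^2(K')}\,d\theta\le C_0$. If*

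$$e=\int_I\|Z-\widetilde Z\|_{C^1(K')}\,d\theta$$

*is small enough in terms of $d$ and $C_0$, then the two transition maps over $I$ are defined on $K$ and differ by at most $C(d,C_0)\,e$ in $C^1(K)$.*

## 3 The Lower Bound on the Number of Terms

**Lemma 3.1** *Suppose that (1) has $m$ terms. Let $\nu$ be a compactly supported ergodic measure that is not concentrated at an equilibrium. Then $\nu$ has at most $\min\{n-1,m-2\}$ nonzero Lyapunov exponents.*

**Proof.** By ergodicity, $F\ne0$ almost everywhere. Let $E^0(x)$ be the Oseledets space of the exponent zero. At almost every $x$, it contains every vector whose images under $D\varphi_t$ grow at most linearly as $t\to\pm\infty$. In particular, $F(x)\in E^0(x)$, which gives the bound $n-1$.

If $F_i\equiv0$, then $x_i$ is constant almost everywhere, and the exponent transversal to the corresponding invariant hyperplane is zero. Restriction to this hyperplane preserves the nonzero exponents and does not increase the number of terms. Repeating this step, we may assume that no $F_i$ vanishes identically, so that $n\le m$. If $n<m$, we are done. It remains to show that $\dim E^0\ge2$ when every component is a single monomial, $F_i=c_ix^{a_i}$ with $a_i\in\mathbb Z_{\ge0}^n$.

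Let $\mathcal J$ be the nonempty set of indices $i$ for which $x_i$ is not zero almost everywhere. If $i\notin\mathcal J$, then $x_i$ vanishes on the invariant set $\operatorname{supp}\nu$, and hence so does $F_i$. Consider the equations

$$a_i\cdot w-w_i=\chi,\qquad i\in\mathcal J,$$

for a number $\chi$ and a vector $w$ supported on $\mathcal J$. There are more unknowns than equations, so there is a nontrivial solution. Necessarily $w\ne0$.

Put $W(x)=(w_1x_1,\dots,w_nx_n)$. Euler's identity gives $DF\,W-DW\,F=\chi F$ on $\operatorname{supp}\nu$. Therefore $W(\varphi_tx)+\chi tF(\varphi_tx)$ solves the variational equation, that is,

$$D\varphi_t(x)W(x)=W(\varphi_tx)+\chi tF(\varphi_tx). \tag{2}$$

Thus $W(x)\in E^0(x)$ almost everywhere.

By the definition of $\mathcal J$, we have $W\ne0$ on a set of positive measure. Choose a recurrent Oseledets-regular point $x$ in this set with $F(x)\neq0$. Suppose that $W(x)=\lambda F(x)$, so that $\lambda\neq0$. Then (2) gives

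$$W(\varphi_tx)=(\lambda-\chi t)F(\varphi_tx).$$

The left-hand side is bounded, so recurrence forces $\chi=0$. Hence $\dot x_i=w_ix_i/\lambda$ along the orbit. A coordinate with $w_ix_i\ne0$ is then unbounded in one direction of time, which is impossible in $\operatorname{supp}\nu$. Thus $F(x)$ and $W(x)$ are independent. $\square$

**Proof of Theorem 2.1.** A measure of positive entropy is not concentrated at an equilibrium. By Ruelle's inequality for the reversed flow, it has a negative exponent. So the measure of Definition 2.1 has at least $k+1$ nonzero exponents, and Lemma 3.1 gives $k+1\le\min\{n-1,m-2\}$. $\square$

## 4 Derivation and Key Properties of the Systems with $k+3$ Terms

The variables are $x,y,z,u_1,\dots,u_{k-1}$. The pair $(x,y)$ is an oscillator that serves as a clock. A monomial of high degree in $x$ and $y$ acts only at certain phases of this clock. One term drains $z$ and another restores it, which produces both the dissipation and the fold. The variables $u_j$ change sign one after another in every half-turn, and their amplitudes form a shift register.

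### 4.1 The equations, symmetry and dissipativity

Let $\mathbb D$ be the set of fractions with even numerator and odd denominator. It is dense in $\mathbb R$. Choose the following parameters in $\mathbb D$:

$$M>1,\qquad \alpha,\gamma,\beta_1,\dots,\beta_{k-1}>0,\qquad \tfrac12>c=\sigma_0>\sigma_1>\dots>\sigma_{k-1}>0. \tag{3}$$

Put $\beta_0=1$. Let $q$ be a common odd denominator of the numbers (3), let $P\ge4$ be even, and let $N$ be a positive odd multiple of $q^2$. We use the abbreviations

$$V=z^N,\qquad U_j=u_j^q\quad(1\le j<k),\qquad U_0=U_k=1,$$

$$E_j=(zx^P)^{\sigma_j\beta_jN}(y^P)^{(1-\sigma_j)\beta_jN},\qquad \Pi=z^{MN-1}\prod_{i=1}^{k-1}u_i^{q-1}.$$

The system is

$$\begin{cases}
\dot x=-y^{P-1}\,\Pi,\\[2pt]
\dot y=zx^{P-1}\,\Pi,\\[2pt]
\dot z=\dfrac zN\Big(\dfrac{A_0}{M}E_0V^{-c-M}-\dfrac12y^2|U_1|^\gamma V^{-1}\Big)\Pi,\\[8pt]
\dot u_j=-\dfrac{2A_j}{q}\,yE_jV\,|U_{j-1}U_{j+1}|^\alpha\,u_j^{1-q}\,\Pi,\qquad 1\le j<k.
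\end{cases} \tag{4}$$

The constants $A_j>0$ are fixed in Section 4.2.

Since $q\alpha$ and $q\gamma$ are even integers, $|U_j|^\alpha$ and $|U_j|^\gamma$ are monomials. The exponents of $z$ in the two terms of $\dot z$ are $0$ and $(M-1)N$, and the latter is a positive odd integer. The factor $u_j^{1-q}$ cancels the power of $u_j$ in $\Pi$. Hence (4) is a polynomial system in $\mathbb R^{k+2}$ with exactly $k+3$ terms.

Only the second term of $\dot z$ contributes to the divergence:

$$\operatorname{div}F=-\frac{M-1}{2}\,y^2z^{(M-1)N-1}|U_1|^\gamma\prod_{i=1}^{k-1}u_i^{q-1}. \tag{5}$$

All exponents of the variables in (5) are even, so property (a) of Theorem 2.2 holds. The system is invariant under

$$(x,y,z,u)\mapsto(-x,-y,z,-u). \tag{6}$$

### 4.2 The half-turn map

Define $\xi(\theta)$ and $\eta(\theta)$ by

$$\xi'=-\eta^{P-1},\qquad \eta'=\xi^{P-1},\qquad \xi(0)=\eta(0)=2^{-1/P}.$$

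They parametrize the curve $\xi^P+\eta^P=1$. Denote their period by $4\omega$, and put $\sigma(\theta)=\xi^P$. On $[0,\omega]$, we have $\eta>0$, and $\sigma$ goes from $1/2$ to $0$ and back, symmetrically about $\omega/2$. On $[\omega,2\omega]$, it goes from $1/2$ to $1$ and back.

For $z>0$ and $(x,y)\neq0$, introduce $H,\theta,\rho,s$ by

$$H=zx^P+y^P,\qquad x=(H/z)^{1/P}\xi(\theta),\qquad y=H^{1/P}\eta(\theta),$$

$$\rho=N\log H,\qquad s=\rho-c\log V.$$

Then $E_j=e^{\beta_j\rho}h_j(\theta)^N$, where $h_j=\big(\sigma^{\sigma_j}(1-\sigma)^{1-\sigma_j}\big)^{\beta_j}$. Put

$$g_0=A_0h_0^N,\qquad g_j=A_j\eta h_j^N\quad(j\ge1),$$

and fix each $A_j$ by the condition $\int_0^\omega g_j\,d\theta=2$.

We have $\dot H=x^P\dot z$ and $\dot\theta=\xi\dot\eta-\eta\dot\xi$. Therefore (4) gives

$$\begin{aligned}
&\dot\theta=\Delta\Pi,\qquad \dot V=VG\,\Pi,\qquad \dot\rho=\sigma G\,\Pi,\\
&\dot U_j=-2g_jH^{1/P}e^{\beta_j\rho}V|U_{j-1}U_{j+1}|^\alpha\,\Pi,
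\end{aligned} \tag{7}$$

where

$$G=\frac{g_0e^s}{MV^{M}}-\frac{H^{2/P}\eta^2|U_1|^\gamma}{2V},\qquad
\Delta=z^{1/P}H^{1-2/P}-\frac{\xi\eta\,G}{PN}.$$

We use $w=(\rho,V,U_1,\dots,U_{k-1})$ as coordinates on the sections $\theta=\text{const}$, in the domain

$$\Omega=\{V>0,\ U_j\neq0\text{ for all }j\}.$$

Let $S$ change the signs of $U_1,\dots,U_{k-1}$. The *half-turn map* $T_{P,N}$ is the transition map from $\theta=0$ to $\theta=2\omega$, followed by $S$. By (6), the iterate $T_{P,N}^{2r}$ is the transition map for $r$ full turns.

We approximate $T_{P,N}$ by a composition of the following explicit maps. Coordinates $U_i$ that are not mentioned stay fixed.

$$\begin{aligned}
J_0&:\quad V\mapsto(V^M+e^s)^{1/M}, && s\text{ fixed};\\
J_j&:\quad U_j\mapsto U_j-2e^{\beta_j\rho}V|U_{j-1}U_{j+1}|^\alpha, && \rho,V\text{ fixed}\quad(1\le j<k);\\
D_0&:\quad V\mapsto V-|U_1|^\gamma, && \rho\text{ fixed};\\
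D_1&:\quad V\mapsto V-\tfrac13|U_1|^\gamma, && \rho-\log V\text{ fixed}.
\end{aligned}$$

Put

$$T=S\circ D_1\circ(J_0\circ J_1\circ\dots\circ J_{k-1})\circ D_0\circ(J_{k-1}\circ\dots\circ J_1\circ J_0). \tag{8}$$

Call a point of $\Omega$ *admissible* if all its successive images in (8) lie in $\Omega$. The admissible points form an open set.

**Lemma 4.1** *Fix the parameters (3), a compact set $K$ of admissible points, and $\kappa'>0$. If $P$ is large enough, and $N$ is then large enough, the map $T_{P,N}$ is defined on $K$ and $\|T_{P,N}-T\|_{C^1(K)}<\kappa'$. Along the corresponding orbit arcs $\dot\theta\ge0$, with strict inequality at their ends.*

**Proof.** On $[0,2\omega]$, the function $h_j$ attains its maximum exactly at the two points $\theta_j^\pm$ where $\sigma=\sigma_j$. These maxima are nondegenerate, and

$$0<\theta_0^-<\dots<\theta_{k-1}^-<\theta_{k-1}^+<\dots<\theta_0^+<\omega .$$

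*Step 1: an impulsive system.* Put $Z_i=-|U_1|^\gamma(\partial_V+iV^{-1}\partial_\rho)$ for $i=0,1$. Then $D_0$ is the time-$1$ map of $Z_0$, and $D_1$ is the time-$\frac13$ map of $Z_1$. Consider the equation

$$\frac{dw}{d\theta}=\frac{\eta^2}{2}\big((1-\sigma)Z_0+\sigma Z_1\big), \tag{9}$$

with a jump $w\mapsto J_j(w)$ at each of the points $\theta_j^\pm$. Let $T_P$ be its transition map over $[0,2\omega]$, followed by $S$. We claim that $T_P\to T$ in $C^1$ near $K$ as $P\to\infty$.

On $[0,\omega]$, we have $d\theta=|d\xi|/\eta^{P-1}$. Here $1/2\le\eta^{P-1}\le1$. For each fixed $|\xi|<1$, we have $\eta^{P-1}\to1$ and $\sigma\to0$. On $[\omega,2\omega]$, the same holds with $\xi$ and $\eta$ interchanged, up to sign, and with $1-\sigma$ in place of $\sigma$. Dominated convergence gives

$$\int_0^\omega\frac{\eta^2}{2}\,d\theta\to1,\qquad \int_0^\omega\sigma\,d\theta\to0,$$

$$\int_\omega^{2\omega}\frac{\eta^2}2\,d\theta\to\int_{-1}^1\frac{\eta^2}2\,d\eta=\frac13,\qquad \int_\omega^{2\omega}(1-\sigma)\,d\theta\to0 .$$

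Since $\sigma\ge\sigma_{k-1}$ on $[0,\omega]\setminus[\theta_{k-1}^-,\theta_{k-1}^+]$, the length of this set tends to zero.

Apply Lemma 2.1 with the comparison fields $\frac12\eta^2Z_0$ and $\frac12\eta^2Z_1$. The transition map of (9) from $\theta_{k-1}^-$ to $\theta_{k-1}^+$ tends to $D_0$. The one from $\omega$ to $2\omega$ tends to $D_1$. Those over the remaining intervals tend to the identity. This proves the claim.

Fix a large $P$. The solutions of the impulsive system that start near $K$ then stay in a compact subset of $\Omega$. It remains to show that $T_{P,N}\to T_P$ in $C^1(K)$ as $N\to\infty$.

*Step 2: outside the peaks.* For $\tau_0>0$, call the intervals $|\theta-\theta_j^\pm|\le\tau_0N^{-1/2}$ the *windows*. Laplace's method and the symmetry about $\omega/2$ give the following facts.

1. We have $\sup|g_j|=O(\sqrt N)$. On $[0,2\omega]$, both $g_j$ and $g_j'$ are exponentially small away from $\theta_j^\pm$.
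2. The functions $N^{-1/2}g_j(\theta_j^\pm+\tau N^{-1/2})$ converge in $C^1_{\rm loc}$ to a Gaussian probability density $\hat g_j(\tau)$.
3. The integral of $|g_j|$ over the part of $[0,2\omega]$ outside the windows tends to $2\int_{|\tau|>\tau_0}\hat g_j\,d\tau$.

Recall that $z=V^{1/N}$ and $H=e^{\rho/N}$. On compact sets of $(\rho,V,u)$ with $V>0$, we therefore have

$$z,H=1+O(N^{-1}),\qquad \Delta=1+O(N^{-1/2}).$$

These estimates also hold for the first derivatives in $(\rho,V,u)$ and, inside the windows, in $\tau$. In particular, $\Delta>0$.

In $\Omega$, we may take $\theta$ as the independent variable in (7). On a compact subset of $\Omega$, the resulting field differs from (9), in the $C^1$ norm with respect to $w$, by $O\big(N^{-1/2}+\sum_j|g_j(\theta)|\big)$. By fact 3 and Lemma 2.1, the transition maps over the intervals outside the windows are as close as we wish to those of (9), provided that $\tau_0$ is large and $N$ is then large. The transition maps of (9) across the windows, without the jumps, tend to the identity.

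*Step 3: inside a window.* Here $u_j$ may pass through zero, so we use the smooth coordinates $(\tau,\rho,V,u)$, where $\theta=\theta_j^\pm+\tau N^{-1/2}$. Divide the vector field by the positive function $\sqrt N\,z^{MN-1}\Delta$, and put $\varpi=\prod_iu_i^{q-1}$. By facts 1 and 2, the resulting field converges in $C^1$ on compact subsets of $\{V>0\}$.

For $j=0$, the limit is

$$\tau'=\varpi,\qquad V'=\frac{\hat g_0(\tau)e^s}{MV^{M-1}}\,\varpi,\qquad \rho'=c\,\frac{V'}V,\qquad u'=0 .$$

Here $\varpi$ is a positive constant, $s$ is constant, and $d(V^M)/d\tau=\hat g_0e^s$. So the transition map from $\tau=-\tau_0$ to $\tau=\tau_0$ tends to $J_0$ in $C^1$ as $\tau_0\to\infty$.

For $j\ge1$, put $Q_j=2e^{\beta_j\rho}V|U_{j-1}U_{j+1}|^\alpha$. The limit is

$$\tau'=\varpi,\qquad u_j'=-\frac1q\,\hat g_j(\tau)\,Q_j\prod_{i\ne j}u_i^{q-1},$$

with all other coordinates constant. It has the first integral

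$$U_j+Q_j\int_{-\tau_0}^\tau\hat g_j .$$

Take an orbit that starts at $\tau=-\tau_0$ at a point of $\Omega$. Along it, $\tau$ is nondecreasing. As long as $|\tau|\le\tau_0$, the derivative $u_j'$ is negative and bounded away from zero, while the first integral keeps $u_j$ bounded. Hence the orbit reaches $\tau=\tau_0$ in finite time.

The resulting map is $U_j\mapsto U_j-Q_j\int_{-\tau_0}^{\tau_0}\hat g_j$, which tends to $J_j$ in $C^1$ as $\tau_0\to\infty$. For the orbits under consideration and large $\tau_0$, the exit value of $U_j$ is thus bounded away from zero. So both end sections are crossed transversally.

For fixed $\tau_0$, transition maps between transversal sections along compact orbit arcs depend continuously, in $C^1$, on the vector field in $C^1$. Thus the transition maps of (4) across the windows converge to those just computed. Choosing first $\tau_0$ and then $N$, and composing the finitely many transition maps, we obtain $T_{P,N}\to T_P$. Finally, $\dot\theta=\Delta\Pi\ge0$, with strict inequality in $\Omega$. $\square$

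### 4.3 Reduction to a shift register

For $a\in[2,e)$, put

$$f(Y)=Y-a\log Y,\qquad Y>0 .$$

The minimum of $f$ is $f(a)=a(1-\log a)>0$, so $f$ maps $(0,\infty)$ into itself. On $\mathcal O=(0,\infty)^k\times(-2,2)$, define

$$T_0(Y_1,\dots,Y_k,\zeta)=\big(f(Y_2),Y_3,\dots,Y_k,Y_1,0\big).$$

For $k=1$, this means $T_0(Y_1,\zeta)=(f(Y_1),0)$. The map $T_0$ shifts the $Y_j$ cyclically and applies $f$ to the entry that arrives in the first place. Therefore

$$T_0^k(Y,\zeta)=\big(f(Y_1),\dots,f(Y_k),0\big). \tag{10}$$

Formula (8) makes sense for real parameters, and also for $\beta_j=0$. For small $\varepsilon>0$, put $\delta=\varepsilon^2$ and define $c$ by

$$c\log(1/\delta)=(1-c)\log(3/2). \tag{11}$$

Thus $c$ is of order $1/|\log\varepsilon|$. Take

$$M=\frac{c}{a\delta},\qquad \alpha=\frac12,\qquad \gamma=\varepsilon,\qquad \beta_1=\frac{a\varepsilon}{2c},\qquad \beta_j=0\quad(j\ge2). \tag{12}$$

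On the part of $\Omega$ where all $U_j>0$, introduce coordinates $(Y,\zeta)$ by

$$s=\frac ca\,w_0,\qquad U_j=e^{\varepsilon w_j},\qquad V=\frac23+\frac\zeta6,\qquad Y_j=w_{j-1}-w_j\quad(1\le j\le k), \tag{13}$$

where $w_k=0$.

**Lemma 4.2** *Let $K\subset\mathcal O$ be compact. For the parameters (11), (12) and small $\varepsilon$, the points of $K$ are admissible. In the coordinates (13), $T\to T_0$ in $C^1(K)$ as $\varepsilon\to0$.*

**Proof.** We follow the factors of (8) from right to left.

*The first map $J_0$.* Initially $V$ is bounded by a constant less than one, so $V^M$ is smaller than any power of $\delta$. Since $s/M=\delta w_0$, the new values satisfy

$$V=e^{\delta w_0}+O(\delta^2),\qquad \rho=\frac ca\,w_0+O(c\delta),\qquad \beta_1\rho=\frac{\varepsilon w_0}2+O(\varepsilon\delta).$$

*The maps $J_1,\dots,J_{k-1}$.* Put $w_0'=w_0$ and $w_k'=0$. By induction on $j$, the new value of $U_j$ is

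$$1+\varepsilon w_j-2\Big(1+\frac\varepsilon2(w_{j-1}'+w_{j+1})\Big)+O(\varepsilon^2)=-\big(1+\varepsilon w_j'\big)+O(\varepsilon^2),$$

where $w_j'=w_{j-1}'+w_{j+1}-w_j$. For $j=1$, the term $w_0'$ comes from the factor $e^{\beta_1\rho}$. Solving the recursion gives

$$w_j'=Y_1+w_{j+1},\qquad 1\le j<k. \tag{14}$$

Put $Y_*=w_0-w_1'$. Then $Y_*=Y_2$ if $k\ge2$, and $Y_*=Y_1$ if $k=1$. In both cases, $Y_*$ is positive and bounded away from zero.

*The map $D_0$.* We now have $|U_1|^\gamma=1+\delta w_1'+O(\varepsilon\delta)$, so the new value of $V$ is

$$V=\delta\big(Y_*+O(\varepsilon)\big)>0 .$$

As $\rho$ is fixed, the variable $s=\rho-c\log V$ changes by

$$c\log(1/\delta)-c\log Y_*+O(c\varepsilon). \tag{15}$$

*The maps $J_{k-1},\dots,J_1$.* Since $V=O(\delta)$ and $\rho$ has not changed, these maps alter each $U_j$ only by $O(\varepsilon^2)$.

*The second map $J_0$.* By (11) and (15), $s=O(1)$. Again $V^M$ is smaller than any power of $\delta$. The new value is $V=1+O(1/M)=1+O(\delta/c)$.

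*The map $D_1$.* It gives $V=2/3+O(\delta/c)$. As $\rho-\log V$ is fixed, $s$ changes by $1-c$ times the change in $\log V$, that is, by

$$-(1-c)\log(3/2)+O(\delta/c). \tag{16}$$

All intermediate points lie in $\Omega$, and $S$ makes the $U_j$ positive again. By (11), the constant terms in (15) and (16) cancel. Since $\delta/c^2=O(\varepsilon)$, the final values are

$$w_0^+=w_0-a\log Y_*+O(\varepsilon),\qquad w_j^+=w_j'+O(\varepsilon)\quad(j\ge1),\qquad \zeta^+=O(\varepsilon).$$

In view of (14), this says that $T=T_0+O(\varepsilon)$.

It remains to estimate the derivatives. At every stage, each $U_j$ is close to $1$ or to $-1$, so $|U_j|$ can be replaced by $U_j$ or $-U_j$. All formulas then extend holomorphically to a complex neighbourhood of $K$ that does not depend on $\varepsilon$. We choose it so that the real parts of the $Y_j$ and of the initial $V$ have a positive lower bound, and the initial $|V|$ has an upper bound less than one. The estimates above hold uniformly there. Cauchy's inequalities give convergence in $C^1(K)$. $\square$

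### 4.4 Passage to the logistic map

**Lemma 4.3** *Let $0<\mu<2$. For each large $p$, there are $a\in[2,e)$ and $\lambda>0$ such that, as $p\to\infty$,*

$$\frac{f^{p+2}(a+\lambda Y)-a}{\lambda}\to1-\mu Y^2\quad\text{in }C^1([-2,2]).$$

*Moreover, the interval $I=[a-2\lambda,a+2\lambda]$ is disjoint from $f(I),\dots,f^{p+1}(I)$.*

**Proof.** The map $f$ is increasing on $[a,\infty)$. Put $b_0=a$, and let $b_{i+1}>a$ solve $f(b_{i+1})=b_i$. The numbers $b_i$ depend continuously on $a\in[2,e]$. Since $b_{i+1}-b_i=a\log b_{i+1}>1$, we have $b_i\ge a+i$.

Put $d=f(a)\in(0,1)$ and $v_i=f^{i+1}(d)$. For $a=2$, we have $v_0<2<b_p$. As $a\to e$, we have $d\to0$ and $v_0\to\infty$. Let $a'$ be the largest parameter in $[2,e)$ at which $v_0=b_p$. For $a\in[a',e)$,

$$v_i\ge b_{p-i}\ge a+p-i,\qquad 0\le i\le p .$$

Define $\lambda=v_p-a$ and $\Gamma=-(f^{p+1})'(d)$. Then

$$\Gamma=\Big(\frac ad-1\Big)\prod_{i=0}^{p-1}\Big(1-\frac a{v_i}\Big)\ge\frac1d\prod_{l=1}^p\frac l{l+3}\ge\frac1{4dp^3}.$$

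The function $\lambda$ vanishes at $a'$ and tends to infinity as $a\to e$. So we can choose $a\in(a',e)$ with $\lambda\Gamma=2a\mu$. For this parameter, $0<\lambda\le48dp^3$. Also, $d-a\log d=v_0\ge p+2$ gives $d\le e^{-p/3}$.

Since $f'(a)=0$, we have $f(I)\subset[d,d+O(\lambda^2)]$, and $\lambda^2/d=O(dp^6)\to0$. Hence $f'=(1+o(1))f'(d)$ on $f(I)$, and the interval $f^2(I)\ni v_0$ has length $O(dp^6)$.

On $[a+\frac12,\infty)$, we have $0<f'<1$ and $|f''/f'|\le2$. By induction, the intervals $f^{i+2}(I)\ni v_i$, $0\le i<p$, lie in this half-line and are no longer than $f^2(I)$. Together with the location of $f(I)$, this proves the disjointness. It also shows that $\log(f^p)'$ varies by $O(dp^7)=o(1)$ on $f^2(I)$.

Consequently, $(f^{p+1})'=-(1+o(1))\Gamma$ on $f(I)$. The rescaled map equals $1$ at $Y=0$, and its derivative is

$$-(1+o(1))\,\Gamma\,\frac{\lambda Y}{a+\lambda Y}=-(1+o(1))\,2\mu Y,$$

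uniformly on $[-2,2]$. $\square$

**Proof of Theorem 2.2.** The number of terms and property (a) were established in Section 4.1. To obtain (b), we choose the parameters in four steps.

*Step 1.* Take $\mu<2$ close to $2$, and then $b>1$ close to $1$ with $1-\mu b^2>-b$. The map $Y\mapsto(1-\mu b^2Y^2)/b$ sends $[-1,1]$ into $(-1,1)$ and is as close as we wish to $1-2Y^2$ in $C^1$.

Take a large even $p$, with $a$ and $\lambda$ from Lemma 4.3. Identify $B$ affinely with

$$[a-\lambda b,a+\lambda b]^k\times[-1,1]\subset\mathcal O,$$

and put $\ell=k(p+2)$. By (10) and Lemma 4.3, the map $\Phi=T_0$ satisfies

$$\Phi^\ell(B)\subset\operatorname{int}B,\qquad \|\Phi^\ell-R_0\|_{C^1(B)}<\kappa,\qquad \Phi^i(B)\cap B=\emptyset\quad(0<i<\ell). \tag{17}$$

For the last property, note that after $i$ steps, $0<i<\ell$, there is an entry to which $f$ has been applied between $1$ and $p+1$ times. This entry lies outside $I$.

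The properties (17) persist under perturbations of $\Phi$ that are $C^1$-small on a compact neighbourhood of $\bigcup_{0\le i<\ell}\Phi^i(B)$.

*Step 2.* By Lemma 4.2, we can fix $\varepsilon$ so small that (17) holds for $\Phi=T$, with $M>1$ and $c<1/2$. From now on, the chart (13) is fixed.

*Step 3.* On compact sets of admissible points, $T$ depends continuously, in $C^1$, on $M,c,\alpha,\gamma$ and the $\beta_j$, $j\ge1$. Replace these numbers by nearby positive elements of $\mathbb D$, keeping (17). Choose any $\sigma_1,\dots,\sigma_{k-1}\in\mathbb D$ satisfying (3).

*Step 4.* By Lemma 4.1, we can choose $P$ and then $N$ so that (17) holds for $\Phi=T_{P,N}$.

The cube $B$ lies in the section $\theta=0$ and is transversal to the flow. Since $\ell$ is even, $T_{P,N}^\ell$ is the transition map for $\ell/2$ full turns. By the last assertion of Lemma 4.1, an orbit from $B$ meets the section only at the ends of full turns. By (17), its first return to $B$ is therefore given by $R=T_{P,N}^\ell$. This completes the proof. $\square$

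## 5 Lyapunov Exponents and Dimension of the Attracting Set

**Proof of Theorem 2.3.** Let $Q(Y)=1-2Y^2$. The substitution $Y=-\cos\pi t$, $t\in[0,1]$, conjugates $Q$ to the tent map and is a diffeomorphism on $(0,1)$. For each fixed $r$, the map $R^r$ tends to $R_0^r$ in $C^1(B)$ as $\kappa\to0$.

(a) Fix $r\ge3$ so large that

$$k\,\frac{\log(2^r-2)}{\log(2^r+1)}>k-\vartheta. \tag{18}$$

Put $I_*=[2^{-r-1},1-2^{-r-1}]$. For $1\le i\le2^r-2$, let $I_i$ be the subinterval of $[i2^{-r},(i+1)2^{-r}]$ that the $r$-th iterate of the tent map sends onto $I_*$. These closed intervals are disjoint and lie in the interior of $I_*$.

In the coordinates $(t_1,\dots,t_k,\zeta)$, consider the $(2^r-2)^k$ blocks

$$B_{\mathbf i}=I_{i_1}\times\dots\times I_{i_k}\times[-1,1].$$

On $B_{\mathbf i}$, we have

$$R^r(t,\zeta)=\big(L_{\mathbf i}(t)+e_1(t,\zeta),\ e_2(t,\zeta)\big).$$

Here $L_{\mathbf i}$ maps $I_{i_1}\times\dots\times I_{i_k}$ affinely onto $I_*^k$, with linear part $\operatorname{diag}(\pm2^r)$. The errors $e_1,e_2$ tend to zero in $C^1$ as $\kappa\to0$.

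Given a sequence $(\mathbf i_l)_{l\in\mathbb Z}$, the orbits of $R^r$ with this itinerary are the fixed points of the transformation

$$t^{(l)}\leftarrow L_{\mathbf i_l}^{-1}\big(t^{(l+1)}-e_1(t^{(l)},\zeta^{(l)})\big),\qquad \zeta^{(l+1)}\leftarrow e_2(t^{(l)},\zeta^{(l)}).$$

For small $\kappa$, this is a contraction of $\prod_lB_{\mathbf i_l}$ into itself in the supremum metric. So each itinerary is realized by exactly one orbit. Since $R$ is an embedding, the maximal invariant set $\Lambda$ of $R^r$ in the union of the blocks is conjugate to the full shift on $(2^r-2)^k$ symbols.

For small $\kappa$, the cone $|d\zeta|\le|dt|$ is mapped strictly into itself and expanded by $DR^r$. The complementary cone is mapped strictly into itself and expanded by the inverse. By the cone criterion [20], $\Lambda$ is hyperbolic, with unstable dimension $k$ and stable dimension one.

Let $\widehat\Lambda\subset\mathcal A$ be the union of the flow orbits through $\Lambda$. The return times are bounded above and below, so $\widehat\Lambda$ is a compact hyperbolic set of positive topological entropy. By the variational principle, it carries an ergodic measure of positive entropy. This measure has $k$ positive exponents, one zero exponent and one negative exponent.

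(b) The blocks are convex, and for small $\kappa$ the map $R^r$ is $(2^r+1)$-Lipschitz on each of them. Let $d_0>0$ be the least distance between two blocks. If the forward itineraries of two points of $\Lambda$ first differ at the index $l\geq0$, then the points are at least $d_0(2^r+1)^{-l}$ apart.

A subset of $\Lambda$ of diameter less than $d_0(2^r+1)^{-l}$ therefore has uniform Bernoulli measure at most $(2^r-2)^{-kl}$. The mass distribution principle and (18) give $\dim_H\Lambda>k-\vartheta$. The set $\widehat\Lambda$ contains a diffeomorphic image of the product of $\Lambda$ and an interval, so $\dim_H\widehat\Lambda>k+1-\vartheta$.

(c) Now let $1\le r\le r_0$. From $Q^r(-\cos\pi t)=-\cos(2^r\pi t)$, we obtain

$$|(Q^r)'(Y)|\ge2^r|\sin(2^r\pi t)| .$$

Put $h=\frac54(\frac34)^r<1$. The set of $t\in[0,1]$ with $|\sin(2^r\pi t)|<h$ has length $\frac2\pi\arcsin h\le h$. Its image in $[-1,1]$ has relative length at most $\pi h/2<2(3/4)^r$.

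Thus, outside a subset of $B$ of relative volume at most $2k(3/4)^r$, the diagonal matrix $DR_0^r$ has $k$ singular values not less than $\frac54(3/2)^r$. Singular values are Lipschitz functions of the matrix, and only finitely many $r$ are involved. The assertion follows for small $\kappa$. $\square$

## 6 Conclusions

A polynomial system with a compactly supported ergodic measure of positive entropy and $k$ positive Lyapunov exponents needs $k+3$ terms. This number is attained in the least possible dimension, by dissipative systems that imitate $k$ independent logistic maps throughout a trapping region. In particular, the minimum is four for three-dimensional chaos and five for four-dimensional hyperchaos.

Some questions remain open. Our exponents come from successive limits, so the least degree of a four-term chaotic system in $\mathbb R^3$, or of a five-term hyperchaotic system with a trapping region, is unknown. We have not shown that $\mathcal A$ is transitive, or that Lebesgue-typical orbits keep $k$ positive exponents for infinite time; as with the Hénon map, stable orbits of very long period are not excluded. Finally, our systems have equilibria outside the trapping region, and our lower bound is proved for polynomial fields. It would be interesting to find the minimum for systems with no equilibria at all, and for systems with discontinuous terms such as those in [13].
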